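\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cmax}{\mathcal{C}_{\max}}
\newcommand{\Cavg}{\mathcal{C}_{\mathrm{avg}}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{List Noise Recycling and the Maximal-Error Capacity Region\\ at Weak Correlation or High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise Recycling, due to Cohen, Solomon, Duffy and M\'edard, raises the rates of orthogonal channels with correlated Gaussian noise. It does so with independent deterministic encoders, and it is reliable for every combination of messages. We study the largest rate region that has this maximal-error guarantee. For any number of channels and any nonsingular noise covariance, we achieve an explicit log-determinant region by passing lists of noise estimates, which may be exponentially long. The region strictly improves every Noise Recycling rate that is not already at its single-channel limit. It lies within $0.27$ bit per channel of the average-error capacity region.

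We prove a matching strong converse in two main regimes. It holds at all powers if the eigenvalues of the noise correlation matrix lie in $[3/4,2]$. It also holds for every nonsingular correlation matrix once each Signal to Noise Ratio (SNR) is at least $65\kappa^3$, where $\kappa$ is the condition number of that matrix. In these regimes the whole maximal-error capacity region is thus determined, and it is strictly smaller than the average-error region unless the noises are independent. An example shows that the converse cannot hold for all parameters.
\end{abstract}

\section{Introduction}
Adjacent subcarriers or time slots carry separate data, but their noise is often correlated. Cohen, Solomon, Duffy and M\'edard \cite{CSDM} exploit this by Noise Recycling: once a channel is decoded its noise is known, and a multiple of that noise is subtracted from the output of another channel. Their main result \cite[Theorem III.2]{CSDM} is that the rates
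\begin{equation}\label{eq:old}
R_j<C\Big(\frac{\SNR_j}{1-\rho_j^2}\Big),\qquad C(x)=\tfrac12\log(1+x),
\end{equation}
are achievable. Here $\rho_j$ is the noise correlation between channel $j$ and its parent in a decoding tree, and is zero for a lead channel. Their upper bound for a pair of channels does not meet \eqref{eq:old}. The method has since been applied to flash memory \cite{HCC}.

The system is a Gaussian vector multiple access channel (MAC). When the error probability is averaged over independent uniform messages, its capacity region is classical \cite{Ahl,Liao}, \cite[Chapter 9]{EGK}. The corner points of that region are reached by treating undecoded signals as noise \cite{VG}. Noise Recycling never does this, and so it gives a stronger guarantee. If each of its point-to-point codes has small maximal error, then the system is reliable for \emph{every} tuple of messages. This is the relevant guarantee when uncoordinated senders may have dependent data.

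Maximal error with deterministic encoders is much less well understood. Dueck \cite{Dueck} showed that it can shrink the capacity region of a MAC, and no general formula for the region is known. Ahlswede and Cai \cite{AC} solved a list version for a class of deterministic MACs. For discrete channels, the effect of randomized or cooperating encoders is studied in \cite{Cai,NLE}. For the model of \cite{CSDM} we know of no maximal-error inner bound beyond \eqref{eq:old} and its routine extensions by time sharing and by recycling from several channels. Nor do we know of an outer bound smaller than the average-error region.

We give a new inner bound and, under explicit conditions, an outer bound that equals it. The region has a simple description. The average-error bound on a sum of rates is a mutual information evaluated at independent inputs. Under maximal error, the codewords that are sent may be correlated, and selecting correlated codewords from independent codebooks costs rate. For two channels the sum-rate bound becomes
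\[
R_1+R_2\le\min\,\big[I(X_1,X_2;Y_1,Y_2)+I(X_1;X_2)\big],
\]
where the minimum is over jointly Gaussian inputs of full power.

Section~\ref{sec:model} fixes the model. Section~\ref{sub:list} describes List Noise Recycling, in which each decoder passes on all of its plausible noise estimates. Section~\ref{sub:ach} states the achievable region and shows that it strictly improves \eqref{eq:old} whenever the noise is correlated. The price is complexity, since the lists amount to joint decoding. Section~\ref{sub:upper} states the converse, which holds for weak correlation at all powers and for arbitrary nonsingular correlation at high SNR. Section~\ref{sec:two} evaluates the region for two channels and shows that some such restriction is necessary. The two theorems are proved in the appendices.

\section{System Model}\label{sec:model}
Logarithms are natural, and $A\preceq B$ means that $B-A$ is positive semidefinite. Signals are row vectors of length $n$, stacked into matrices. We write $\gamma_G$ for the law, and the density, of a matrix with $n$ independent $\cN(0,G)$ columns.

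There are $m$ channels. Channel $j$ has power $P_j>0$, noise variance $\sigma_j^2$ and $\SNR_j=P_j/\sigma_j^2$. The noise correlation matrix $(\rho_{i,j})$ is nonsingular. Its extreme eigenvalues are $\lambda_-\le1\le\lambda_+$, and $\kappa=\lambda_+/\lambda_-$. Dividing output $j$ by $\sqrt{P_j}$ gives
\[
Y_j=x_j(w_j)+Z_j,\qquad \|x_j(w_j)\|^2\le n,\qquad Z\sim\gamma_\Sigma,\qquad
\Sigma_{ij}=\frac{\rho_{i,j}}{\sqrt{\SNR_i\SNR_j}}.
\]
Encoder $j$ is a deterministic function of its own message $w_j\in\{1,\dots,M_j\}$. The maximal error of a code is $\max_w\Pr(\hat w\ne w\mid w)$, taken over all tuples $w=(w_1,\dots,w_m)$. The region $\Cmax$ is the closure of the set of rate vectors $(n^{-1}\log M_j)_j$ attainable as $n\to\infty$ with vanishing maximal error, using any decoder.

Put $J=\Sigma^{-1}$. For a nonempty set $S$ of channels, let $J_S$ be the corresponding principal submatrix, and let $\Sigma_S=J_S^{-1}$. If the codewords outside $S$ are known, then so is $Z_{S^c}$. Recycling it gives
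\begin{equation}\label{eq:recycle}
Y_S'=Y_S-\E[Z_S\mid Z_{S^c}]=x_S+Z_S',
\end{equation}
where $Z_S'\sim\gamma_{\Sigma_S}$ is independent of $Z_{S^c}$. With $R(S)=\sum_{j\in S}R_j$, the average-error capacity region is \cite[Chapter 9]{EGK}
\[
\Cavg=\{R\ge0:R(S)\le f(S)\text{ for all }S\},\qquad f(S)=\tfrac12\log\det(I+J_S).
\]

\section{Rate Gain with List Noise Recycling}
\subsection{Recycling Lists of Noise Estimates}\label{sub:list}
Fix $\delta>0$. A tuple of codewords $x$, with noise estimates $\hat z=y-x$, is \emph{accepted} if
\begin{equation}\label{eq:test}
|\langle\hat z_j,\hat z_i\rangle-n\Sigma_{ij}|\le n\delta
\quad\text{and}\quad
|\langle x_j,\hat z_i\rangle|\le n\delta
\end{equation}
for all $i,j$. As in noise-guessing decoding \cite{GRAND}, a candidate is judged by the noise it implies. The test puts no condition on $\langle x_i,x_j\rangle$, so every transmitted tuple passes it with high probability. Algorithm~\ref{alg} carries it out by exchanging noise estimates only.

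\begin{algorithm}
\caption{List Noise Recycling}\label{alg}
\begin{algorithmic}[1]
\State Start with a list containing the empty tuple.
\For{$j=1,\dots,m$}
\State Decoder $j$ extends each listed tuple by $\hat z_j=y_j-x_j$, for each of its codewords $x_j$.
\State It keeps the extensions that satisfy \eqref{eq:test} for all $i\le j$.
\EndFor
\State Each decoder $j$ deletes the tuples that violate \eqref{eq:test} for some $i>j$.
\State If exactly one tuple remains, decoder $j$ outputs $y_j-\hat z_j$. Otherwise declare an error.
\end{algorithmic}
\end{algorithm}

Its performance is governed by
\begin{equation}\label{eq:g}
g(S)=\min_K\ \tfrac12\log\det\big(K^{-1}+J_S\big),
\end{equation}
where $K$ ranges over positive definite $|S|\times|S|$ matrices with unit diagonal. The objective diverges as $K$ becomes singular, so the minimum is attained. Let $K_S$ be a minimizer.

\begin{lemma}\label{lem:K}
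For $K=K_S$ there is a diagonal matrix $N$, with entries $\SNR_j\le N_j\le J_{jj}$, such that
\begin{equation}\label{eq:stat}
K+KJ_SK=I+N,\qquad \Lambda:=K^{-1}-(K+\Sigma_S)^{-1}=(I+N)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Twice the objective is $\log\det(K+\Sigma_S)-\log\det K-\log\det\Sigma_S$. Its gradient is $-\Lambda$, which must therefore be diagonal. Direct inversion gives $\Lambda^{-1}=K+KJ_SK$, so $N_j=(KJ_SK)_{jj}$. By Cauchy--Schwarz, $1=K_{jj}^2\le N_j(\Sigma_S)_{jj}\le N_j/\SNR_j$. Finally $J_S=K^{-1}(I+N)K^{-1}-K^{-1}$, so with $c=(K^{-1})_{jj}\ge1$ we have $J_{jj}\ge(1+N_j)c^2-c\ge N_j$.
\end{proof}

\subsection{Achievable Region}\label{sub:ach}
\begin{theorem}\label{thm:ach}
For any number of channels, any nonsingular Gaussian noise covariance and any powers,
\[
\cR:=\{R\ge0:R(S)\le g(S)\text{ for all nonempty }S\}\subseteq\Cmax .
\]
If $R(S)<g(S)$ for all nonempty $S$, then there are deterministic codes of rates $R$ and a $\delta>0$ for which the maximal error of Algorithm~\ref{alg} decays exponentially in $n$.
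\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

To compare with \cite{CSDM}, number the channels in any decoding order, and let channel $j$ recycle from any set $\Pi_j$ of its predecessors. For a single channel use put
\[
\tilde Z_j=Z_j-\E[Z_j\mid Z_{\Pi_j}],\qquad r_j=C(1/\var\tilde Z_j).
\]
The bounds in \eqref{eq:old} are the case $|\Pi_j|\le1$. No scheme gives channel $j$ more than its single-channel limit $C(J_{jj})$, which is its capacity when all the other noises are known.

\begin{corollary}\label{cor:gain}
Under the assumptions of Theorem~\ref{thm:ach}:
\begin{enumerate}
\item The vector $r$ lies in $\cR$. It stays in $\cR$ when all coordinates with $r_j<C(J_{jj})$ are raised by a small enough positive amount. There is such a coordinate unless the noises are independent.
\item If $R\in\Cavg$, then $(\max\{R_j-\frac1{2e},0\})_j\in\cR$. The loss $1/(2e)$ is less than $0.27$ bit.
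\item $\cR\subsetneq\Cavg$ unless the noises are independent.
\end{enumerate}
\end{corollary}
\begin{proof}
Consider a single channel use with $X_S\sim\cN(0,K)$ independent of $Z$, where $K$ has unit diagonal. Given $(Y_S,Z_{S^c})$, the covariance of $X_S$ is $(K^{-1}+J_S)^{-1}$. For any ordering of $S$, the chain rule gives
\begin{equation}\label{eq:chain}
\tfrac12\log\det(K^{-1}+J_S)=\sum_{j\in S}I(X_j;O_j),\qquad O_j=\big(Y_S,Z_{S^c},(X_i)_{i\in S,\,i<j}\big).
\end{equation}
Now take $K=K_S$.

1) The observation $O_j$ determines $X_j+\tilde Z_j$, so $I(X_j;O_j)\ge r_j$ and $g(S)\ge r(S)$. Suppose that $g(S)=r(S)$. Then for each $j\in S$ the error of the best estimate of $X_j$ from $X_j+\tilde Z_j$ is uncorrelated with $O_j$. This error is $(1-c_j)X_j-c_j\tilde Z_j$ with $0<c_j<1$. Testing it against the earlier $X_i$ gives $K=I$. Testing it against the other $Y_i$ and against $Z_{S^c}$ then shows that $\tilde Z_j$ is uncorrelated with every $Z_i$, $i\ne j$. Hence $r_j=C(J_{jj})$ for all $j\in S$. Every constraint that involves a coordinate with $r_j<C(J_{jj})$ is therefore slack. The first channel whose noise is correlated with that of another is such a coordinate, because it has $\var\tilde Z_j=\Sigma_{jj}>1/J_{jj}$.

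2) Let $B$ be obtained from $K^{-1}$ by lowering to $1$ each eigenvalue above $1$. Then
\[
\det(K^{-1}+J_S)\ge\det B\,\det(I+J_S^{1/2}B^{-1}J_S^{1/2})\ge\det B\,\det(I+J_S).
\]
Since $\log k\le k/e$, we have $-\log\det B\le\tr K/e=|S|/e$. Thus $g(S)\ge f(S)-|S|/(2e)$. Also $g(S)\ge g(S')$ for $S'\subseteq S$, as is seen by ordering $S'$ last in \eqref{eq:chain} and dropping the other terms. Apply these two facts with $S'=\{j\in S:R_j>1/(2e)\}$.

3) If $J$ is not diagonal, then $K=I$ violates \eqref{eq:stat} for the set of all channels. So $g<f$ on that set, where $f$ is the average-error sum capacity.
\end{proof}

\subsection{Upper Bound on Rate Region}\label{sub:upper}
For a diagonal matrix $T$, write $K[T]=T+T(K-I)T$.

\begin{theorem}\label{thm:conv}
Assume that at least one of the following holds.
\begin{enumerate}
\item[(a)] $\lambda_-\ge3/4$ and $\lambda_+\le2$.
\item[(b)] $\lambda_->1/4$ and $1+\SNR_j\ge\sqrt\kappa/(2\sqrt{\lambda_-}-1)^2$ for all $j$.
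\item[(c)] $\SNR_j\ge65\kappa^3$ for all $j$.
\item[(d)] For each $S$ with $|S|\ge2$ there is a diagonal $T$ with $K_S+\Sigma_S\preceq K_S[T]$.
\end{enumerate}
Then every deterministic code with maximal error at most $\epsilon<1$ satisfies
\[
\sum_{j\in S}\log M_j\le ng(S)+O(\sqrt n)\quad\text{for all nonempty }S,
\]
with a constant that depends only on $\Sigma$ and $\epsilon$. In particular, $\Cmax=\cR$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Conditions (a)--(c) do not involve $m$. They apply in particular to the Gauss--Markov noise considered in \cite{CSDM}.

\begin{corollary}
Let $\rho_{i,j}=\rho^{|i-j|}$ with $|\rho|<1$, and put $\theta=(1-|\rho|)/(1+|\rho|)$. For every $m$, we have $\Cmax=\cR$ in each of these cases: $|\rho|\le1/7$; $|\rho|\le0.3$ and all $\SNR_j\ge7.5$; all $\SNR_j\ge65\theta^{-6}$.
\end{corollary}
\begin{proof}
The eigenvalues of this Toeplitz matrix lie in the range $[\theta,1/\theta]$ of its spectral density. Apply (a), (b) and (c) respectively.
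\end{proof}

\section{Rate Improvement for Two Channels}\label{sec:two}
Let $m=2$. After a change of sign we may take the noise correlation $\rho$ to be nonnegative. Put $q_j=\SNR_j/(1-\rho^2)$ and $Q=1+q_1+q_2$. If $K$ has off-diagonal entry $\tau$, then
\[
\det(K^{-1}+J)=(1-\rho^2)q_1q_2+\frac{Q-2\tau\rho\sqrt{q_1q_2}}{1-\tau^2}.
\]
The minimizer satisfies $\tau/(1+\tau^2)=\rho\sqrt{q_1q_2}/Q$. Hence $\cR$ is given by $R_j\le C(q_j)$ and
\begin{equation}\label{eq:two}
R_1+R_2\le\frac12\log\Big((1-\rho^2)q_1q_2+\frac{Q+\sqrt{Q^2-4\rho^2q_1q_2}}2\Big).
\end{equation}

\begin{corollary}\label{cor:two}
For two channels with $\SNR_1=\SNR_2\ge1$ and $|\rho|\le1/2$, we have $\Cmax=\cR$.
\end{corollary}
\begin{proof}
Let $s=1/\SNR_1$, $T=(1+\frac32s)I$ and $v=3+\frac94s\in[3,\frac{21}4]$. The matrix $K[T]-K-\Sigma$ has diagonal entries $s/2$ and off-diagonal entries $s(\tau v-\rho)$. Since $v/3+1/v\le2$,
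\[
\frac{\tau}{1+\tau^2}=\frac{\rho}{2+s(1-\rho^2)}\le\frac{\rho}{1+v/3}\le\frac{2\rho}{v+1/v}\le\frac{2\rho/v}{1+(2\rho/v)^2}.
\]
So $0\le\tau\le2\rho/v$ and $|\tau v-\rho|\le1/2$. Thus (d) holds.
\end{proof}

The following table lists sum rates in bits for $\rho=1/2$ and equal SNRs. By Corollary~\ref{cor:two}, the fourth column is exact. The last column is also the value of the upper bound in \cite{CSDM}.
\begin{center}
\begin{tabular}{c|cccc}
SNR & Separate decoding & Noise Recycling \eqref{eq:old} & Maximal-error capacity & Average-error capacity\\\hline
1 & 1.000 & 1.111 & 1.143 & 1.161\\
3 & 2.000 & 2.161 & 2.180 & 2.196\\
9 & 3.322 & 3.511 & 3.519 & 3.528
\end{tabular}
\end{center}

Theorem~\ref{thm:conv} does need some hypothesis. Take $\rho=0.9$ and $\SNR_1=\SNR_2=0.19$, so that $q_1=q_2=1$. The right side of \eqref{eq:two} is $\frac12\log2.89$. Now let the senders take turns at double power, with the noise of the silent channel recycled. This achieves the larger sum rate $\frac12\log3$ under maximal error.

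\section{Conclusion and Discussion}
Recycling lists of noise estimates strictly enlarges the region of \cite{CSDM} for all nonsingular correlated Gaussian noise, while remaining reliable for every message tuple. Under the conditions of Theorem~\ref{thm:conv}, no deterministic code with that guarantee does better. Two questions remain. We have not determined $\Cmax$ outside those conditions, notably for strong correlation at low SNR, where time sharing with power control can help. We also do not know whether $\cR$ can be reached with decoders as simple as those of \cite{CSDM}.

\appendices
\section{Achievability Proof}\label{app:ach}
We begin with an identity that is used in both appendices. Fix $S$, let $K=K_S$, and let $A=I-\Lambda$. By Lemma~\ref{lem:K}, $A$ is diagonal with entries $\alpha_j\in(0,1)$. For positive definite $G$ put $L_G=\log(\gamma_G/\gamma_{\diag G})$. For $|S|\times n$ matrices $x,y$ define
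\[
\psi(x,y)=L_K(x)+\log\frac{\gamma_{\Sigma_S}(y-x)}{\gamma_{K+\Sigma_S}(y)}.
\]
Since $\gamma_K*\gamma_{\Sigma_S}=\gamma_{K+\Sigma_S}$,
\begin{equation}\label{eq:one}
\int\gamma_I(x)e^{\psi(x,y)}\,dx=1\quad\text{for every }y.
\end{equation}
Write $z=y-x$ and $H=(K+\Sigma_S)^{-1}$. Expanding the densities gives
\begin{equation}\label{eq:psi}
\psi(x,y)=ng(S)+\frac12\sum_{j\in S}\alpha_j(\|x_j\|^2-n)+\tr(Hxz^{\sf T})+\frac12\tr\big[(H-J_S)(zz^{\sf T}-n\Sigma_S)\big].
\end{equation}
The two centering constants cancel, because $\tr[(J_S-H)\Sigma_S]=\tr(HK)=\tr(I-\Lambda K)=\tr A$. The choice $K=K_S$ has removed all inner products between different codewords from \eqref{eq:psi}.

\emph{Codebooks.} Suppose that $R(S)<g(S)$ for all $S$, and let $M_j=\lceil e^{nR_j}\rceil$. Draw all codewords independently from $\cN(0,I_n)$ conditioned on $(1-\delta)n\le\|x_j\|^2\le n$. For large $n$, their density is at most three times the standard Gaussian density.

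Call two vectors \emph{close} if their squared distance is less than $2\delta n$. By the volume of a ball, a random codeword is close to a given vector with probability at most $3(2e\delta)^{n/2}$. Take $\delta$ so small that $2e\delta\,e^{2R_j}<1$ for all $j$. With probability tending to one, fewer than half of the words in each codebook are then close to another word of that codebook.

\emph{Witnesses.} Fix a message tuple $w$ and condition on $x=x(w)$. The \emph{support} of a tuple $w'\ne w$ is the set of pairs $(j,w'_j)$ with $w'_j\ne w_j$. Call $w'$ a \emph{witness} for a noise matrix $z$ if $x(w')$ is accepted at $y=x+z$, and no codeword $x_j(w_j')$ in its support is close to $x_j$. We need two estimates.

First fix $z$, and let $w'$ differ from $w$ exactly on $S$. The recycled output $y'_S$ in \eqref{eq:recycle} does not depend on $x_S(w')$. The difference $y'_S-x_S(w')$ is the image of $y-x(w')$ under the fixed linear map that takes $Z$ to $Z'_S$. So acceptance and \eqref{eq:psi} imply $\psi(x_S(w'),y_S')\ge n(g(S)-c\delta)$, where $c$ depends only on $\Sigma$. By \eqref{eq:one} and Markov's inequality, this has probability at most $3^me^{-n(g(S)-c\delta)}$. Summing over $w'$ shows that, for small $\delta$, some $\zeta>0$ and all large $n$,
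\begin{equation}\label{eq:first}
\E[\text{number of witnesses for }z]\le e^{-\zeta n},
\end{equation}
uniformly in $x$ and $z$.

Second, fix a vector $x_j'$ that is not close to $x_j$. It can belong to an accepted tuple only if $\|x_j-x_j'+Z_j\|^2\le n(\Sigma_{jj}+\delta)$. The left side is a scaled noncentral chi-square variable with mean at least $n(\Sigma_{jj}+2\delta)$. After decreasing $\zeta$, the Chernoff bound gives
\begin{equation}\label{eq:second}
\Pr\big(\|x_j-x_j'+Z_j\|^2\le n(\Sigma_{jj}+\delta)\big)\le e^{-\zeta n}.
\end{equation}

\emph{All message tuples at once.} Let $F_w$ be the probability over $Z$ that a witness exists. It is a function of the codebooks. As in coding for arbitrarily varying channels \cite{CN}, we need a tail bound that survives an exponentially large union. We obtain it from a high moment.

Choose an integer $h$ with $\zeta h\ge2\sum_jR_j+2$, and put $k=mh^2$. Then $\E F_w^k$ is the probability that each of $k$ independent noise matrices has a witness in the same random codebooks. On that event, choose one witness for each noise matrix. There are two cases.

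If some pair $(j,w_j')$ lies in $h$ of the supports, then the event in \eqref{eq:second} occurs for one codeword and $h$ independent noises. This has probability at most $\binom kh\sum_jM_j\,e^{-\zeta hn}$.

Otherwise each support meets at most $mh$ of the $k$ supports, itself included. A greedy choice then gives $h$ pairwise disjoint supports. Given $x$ and the noises, witness events with disjoint supports are independent. By \eqref{eq:first}, this case has probability at most $\binom kh e^{-\zeta hn}$.

Markov's inequality now gives
\[
\Pr\Big(\max_wF_w>e^{-n/k}\Big)\le e^n\binom kh\Big(\prod_jM_j\Big)\Big(1+\sum_jM_j\Big)e^{-\zeta hn}=O(e^{-n}).
\]
Fix codebooks for which $\max_wF_w\le e^{-n/k}$ and fewer than half of the words of each have a close neighbour. Delete those words. This does not change the limiting rates.

In the remaining code, any wrong accepted tuple is a witness. The transmitted tuple fails \eqref{eq:test} with exponentially small probability, uniformly in $w$, by Gaussian and chi-square tail bounds. So the maximal error decays exponentially. Since $g(S)>0$, taking the closure proves Theorem~\ref{thm:ach}. \qed

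\section{Upper Bound Proof}\label{app:conv}
Fix $S$, and fix the messages outside $S$. By \eqref{eq:recycle}, we obtain a code for noise covariance $\Sigma_S$ with maximal error at most $\epsilon$. Its decoder is randomized by the independent variable $Z_{S^c}$. From now on all indices range over $S$, and we write $K,\Sigma,J$ for $K_S,\Sigma_S,J_S$. The numbers $\lambda_\pm$, $\kappa$ and $\SNR_j$ keep their original meaning.

\subsection{Reduction to a coupling inequality}
A maximal-error code remains reliable when the messages are dependent, which is also the source of Dueck's separation \cite{Dueck}. Let $\mu$ be the uniform law on message tuples. Let $\pi$ be any law with the same marginals. Take $W\sim\pi$, $X=x(W)$ and $Y=X+Z$, with output density $p_Y$. We first show that
\begin{equation}\label{eq:fano}
\sum_j\log M_j\le D(\pi\|\mu)+I(W;Y)+O(\sqrt n),
\end{equation}
uniformly in $\pi$. We follow the variance argument of Polyanskiy and Verd\'u \cite{PV}.

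The function $\imath_w(y)=\log[\gamma_\Sigma(y-x(w))/p_Y(y)]$ has gradient $J(x(w)-\E[X\mid Y=y])$, whose norm is $O(\sqrt n)$. By the Gaussian Poincar\'e inequality, $\imath_w(x(w)+Z)$ has variance $O(n)$. Let $D_w$ be its mean. By Chebyshev's inequality it exceeds $D_w+c\sqrt n$ with probability at most $(1-\epsilon)/2$, for a suitable $c$. So the probability $q_w$ that the decoder outputs $w$ under $p_Y$ is at least $\frac{1-\epsilon}2e^{-D_w-c\sqrt n}$. As $\sum_wq_w\le1$, the entropy of $\pi$ is at most $-\sum_w\pi(w)\log q_w\le I(W;Y)+O(\sqrt n)$. This is \eqref{eq:fano}.

For $a>1$, let $\nu_j^a$ be the law of a uniform word of codebook $j$ plus independent $\cN(0,(a-1)I_n)$ noise. For positive definite $G$ with all $G_{jj}>1$, define
\[
d(G)=\sum_jD\big(\nu_j^{G_{jj}}\,\|\,\cN(0,G_{jj}I_n)\big),\qquad
\Phi(G)=\inf_pD(p\|\gamma_G),
\]
where $p$ ranges over couplings of the laws $\nu_j^{G_{jj}}$. Both quantities are finite and nonnegative. We abbreviate $d(a)=d(aI)$ and $K[a]=K[aI]$. Adding independent Gaussian noise to a coupling and using data processing shows that
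\begin{equation}\label{eq:mono}
G\preceq G'\quad\Longrightarrow\quad\Phi(G')\le\Phi(G).
\end{equation}

By \eqref{eq:psi} and the power constraints, $\E\psi(X,Y)\le ng(S)$. Therefore
\[
I(W;Y)=\E\psi(X,Y)-\E L_K(X)-D(p_Y\|\gamma_{K+\Sigma})\le ng(S)-\E L_K(X)-\Phi(K+\Sigma).
\]
In view of \eqref{eq:fano}, Theorem~\ref{thm:conv} follows once we prove
\begin{equation}\label{eq:goal}
\Delta:=\min_\pi\big[D(\pi\|\mu)-\E_\pi L_K(X)\big]\le\Phi(K+\Sigma).
\end{equation}
We construct $\pi$ by coupling noisy codewords and then drawing each message from its own posterior.

\begin{lemma}\label{lem:back}
If $T\succ I$ is diagonal and $K[T]\succ0$, then $\Delta\le\Phi(K[T])-d(T)$.
\end{lemma}
\begin{proof}
For prior $\gamma_I$ and additive noise $\gamma_{T-I}$, the posterior given $u$ is $\gamma_{I-T^{-1}}$ shifted by $T^{-1}u$. This kernel maps $\gamma_{K[T]}$ to $\gamma_K$. By Bayes' rule, that statement reads
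\begin{equation}\label{eq:mehler}
\int\gamma_{T-I}(u-x)\,e^{L_{K[T]}(u)}\,du=e^{L_K(x)}.
\end{equation}
Let $\nu$ be the product of the laws $\nu_j^{T_{jj}}$, and let $p$ be a coupling of them with finite divergence from $\gamma_{K[T]}$. Draw $U\sim p$. Then draw each $W_j$ independently from its posterior given $U_j$, for the uniform prior. The law $\pi$ of $W$ has uniform marginals, and $(W,U)$ has density
\[
\mu(w)\,\gamma_{T-I}(u-x(w))\,p(u)/\nu(u).
\]
Compare it with $\mu(w)\gamma_{T-I}(u-x(w))e^{L_{K[T]}(u)}$. The log-sum inequality in $u$ and \eqref{eq:mehler} give
\[
D(\pi\|\mu)-\E_\pi L_K(X)\le\E_p\Big[\log\frac p\nu-L_{K[T]}\Big]=D(p\|\gamma_{K[T]})-d(T).\qedhere
\]
\end{proof}

Suppose that $K+\Sigma\preceq K[T]$. Comparing diagonals gives $T\succ I$. Then Lemma~\ref{lem:back} and \eqref{eq:mono} give \eqref{eq:goal}. For $|S|=1$ we may always take $T=1+\Sigma$. This proves the theorem under (d).

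\subsection{Conditions (a) and (b)}
Let $\Gamma=\diag(\SNR_j)$. Then $\Gamma/\lambda_+\preceq J\preceq\Gamma/\lambda_-$, since these bounds pass to principal submatrices. Lemma~\ref{lem:K} gives $\Gamma\preceq N\preceq\Gamma/\lambda_-$. Hence
\begin{equation}\label{eq:JN}
N/\kappa\preceq J\preceq N/\lambda_- .
\end{equation}
For $B\succeq0$ put $F(B)=B+BJB$, so that $F(K)=I+N$. We have
\[
J^{1/2}F(B)J^{1/2}+\tfrac14I=\big(J^{1/2}BJ^{1/2}+\tfrac12I\big)^2 .
\]
The square root is operator monotone, so $F(B)\preceq F(B')$ implies $B\preceq B'$. Put $\beta=\sqrt\kappa$ and $\ell=\sqrt{\lambda_-}$. By \eqref{eq:JN}, $F(\ell I)\preceq I+N\preceq F(\beta I)$. So, for all parameters,
\begin{equation}\label{eq:spec}
\beta^{-1}I\preceq\ell I\preceq K\preceq\beta I.
\end{equation}

Assume (a). Then $\frac38N\preceq J\preceq\frac43N$. Recall that $A=I-\Lambda$ has entries $\alpha_j=N_j/(1+N_j)$. For $0<\alpha<1$,
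\begin{align*}
(1-\tfrac\alpha3)(1-\alpha)+\tfrac43(1-\tfrac\alpha3)^2\alpha&=(1-\tfrac\alpha3)(1+\tfrac\alpha3-\tfrac49\alpha^2)\le1,\\
(1+\tfrac{2\alpha}3)(1-\alpha)+\tfrac38(1+\tfrac{2\alpha}3)^2\alpha&=1+\tfrac\alpha{24}(1-2\alpha)^2\ge1 .
\end{align*}
Dividing by $1-\alpha$ shows that $F(I-\frac13A)\preceq I+N\preceq F(I+\frac23A)$. So the matrix $O=A^{-1/2}(K-I)A^{-1/2}$ has its spectrum in $[-\frac13,\frac23]$. On that interval $(1-o)^{-1}\le\frac32+\frac94o$. Since $K^{-1}\succeq2I-K$,
\[
(K+\Sigma)^{-1}=K^{-1}-\Lambda\succeq A-(K-I)=A^{1/2}(I-O)A^{1/2}.
\]
Therefore $K+\Sigma\preceq A^{-1/2}(\frac32I+\frac94O)A^{-1/2}=K[\frac32A^{-1}]$, and (d) holds.

Assume (b). If $\ell=1$ then (a) applies, so let $\frac12<\ell<1$. By Lemma~\ref{lem:K} and \eqref{eq:spec}, $\Lambda\preceq(2\ell-1)^2K^{-1}$. Hence $K+\Sigma\preceq K/(4\ell(1-\ell))$. For $a=1/(2(1-\ell))>1$,
\[
K[a]=a^2K-a(a-1)I\succeq\Big(a^2-\frac{a(a-1)}\ell\Big)K=\frac{K}{4\ell(1-\ell)}.
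\]
Again (d) holds.

\subsection{Condition (c)}
For strong correlation, adding noise need not lead from $K+\Sigma$ to any $K[T]$. We make up the difference with a small linear map, and then repair the marginals. We use three known facts, in which $W_2$ is the quadratic Wasserstein distance.
\begin{itemize}
\item[(T)] Talagrand's inequality \cite{Tal}: $W_2^2(p,\cN(c,vI))\le2vD(p\|\cN(c,vI))$. In particular, the same bound holds for the squared distance from $c$ to the mean of $p$.
\item[(H)] Let $\gamma$ be a centered Gaussian law with standard Gaussian block marginals $\gamma_j$ and covariance at most $\lambda I$. Then $\E_\gamma\prod_jf_j\le\prod_j(\E_{\gamma_j}f_j^\lambda)^{1/\lambda}$ for nonnegative functions $f_j$ of the blocks \cite[Theorem 1(i)]{CDP}. Taking $f_j=(dp_j/d\gamma_j)^{1/\lambda}$ in the variational formula for divergence gives $\sum_jD(p_j\|\gamma_j)\le\lambda D(p\|\gamma)$, for every law $p$ with block marginals $p_j$.
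\item[(W)] If a weakly continuous curve of laws $p_s$ with finite second moments solves $\partial_sp_s+\operatorname{div}(v_sp_s)=0$, then $W_2^2(p_0,p_1)\le\int_0^1\E_{p_s}\|v_s\|^2ds$ \cite[Theorem 8.3.1]{AGS}.
\end{itemize}
The upper bound in the next lemma is an entropic form of the reverse H\"older inequality of \cite{CDP}. We include a proof.

\begin{lemma}\label{lem:BL}
If $G$ has unit diagonal and $0\prec\lambda I\preceq G\preceq\lambda'I$, then $d(a)/\lambda'\le\Phi(aG)\le d(a)/\lambda$ for all $a>1$.
\end{lemma}
\begin{proof}
Divide all variables by $\sqrt a$. The lower bound is (H). For the upper bound, let $U\sim\gamma_G$. Let $V_j=U_j+\phi_j(U_j)$ be the optimal transport of $U_j$ to the rescaled law $\nu_j^a$. By (T), $\sum_j\E\|\phi_j\|^2\le2d(a)$.

Let $p$ be the law of $V$, and let $\nu$ be the product of its marginals. By data processing, $D(p\|\nu)\le D(\gamma_G\|\gamma_I)=-\frac n2\log\det G$. Hence
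\[
D(p\|\gamma_G)=D(p\|\nu)+d(a)-\E L_G(V)\le d(a)+\tfrac12\E\tr[(G^{-1}-I)VV^{\sf T}].
\]
Row $j$ of $(G^{-1}-I)U$ is centered and independent of $U_j$, because $(I-G)_{jj}=0$. So the last term equals $\frac12\E\tr[(G^{-1}-I)\phi\phi^{\sf T}]$, which is at most $(1/\lambda-1)d(a)$.
\end{proof}

From now on let
\[
t=\frac1{64\beta^5},\qquad a=1+t,\qquad b=1+2t,\qquad G_s=K+2ts(K-I),\quad0\le s\le1.
\]
Each $G_s$ has unit diagonal, and $K[a]=aG_{1/2}$ and $K[b]=bG_1$. By \eqref{eq:spec}, each eigenvalue $k$ of $K$ satisfies $|k-1|\le\beta k$ and $(k-1)^2/k<\beta$. In particular $\frac12K\preceq G_s\preceq\frac32K$.

\begin{lemma}\label{lem:repair}
With $\omega=\sqrt{5a\beta^2t\,\Phi(bK)}$, we have
\[
\Phi(K[a])\le\Phi(bK)+\big(\sqrt{d(a)-d(b)}+\omega\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $V\sim p$, where $p$ couples the laws $\nu_j^b$ and $\eta=D(p\|\gamma_{bK})$ is finite. Put $V^s=G_s^{1/2}K^{-1/2}V$. The law of $V^1$ has divergence $\eta$ from $\gamma_{K[b]}$. The matrices involved commute, so the derivative in $s$ is $\dot V^s=t(K-I)G_s^{-1}V^s$.

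\emph{The marginals move little.} Suppose for the moment that $V\sim\gamma_{bK}$. Then $V^s\sim\gamma_{bG_s}$. The columns of $\dot V^s$ have covariance
\[
B_s=bt^2(K-I)^2G_s^{-1}\prec cI,\qquad c=2b\beta t^2 .
\]
Their cross-covariance with the columns of $V^s$ is $bt(K-I)$, which has zero diagonal. Let $\xi$ be $\dot V^s$ plus independent noise of law $\gamma_{cI-B_s}$. Each block $(V_j^s/\sqrt b,\ \xi_j/\sqrt c)$ is then standard Gaussian. The joint covariance of all blocks has norm at most $\|G_s\|+1\le\frac52\beta$.

Now return to $V\sim p$, and form $\xi$ in the same way. By (H) and data processing, the divergences of the blocks from the standard Gaussian sum to at most $\frac52\beta\eta$. We have $\E[\xi_j\mid V_j^s]=\E[\dot V_j^s\mid V_j^s]$. The chain rule, with (T) applied to the law of $\xi_j$ given $V_j^s$, yields
\[
\sum_j\E\big\|\E[\dot V_j^s\mid V_j^s]\big\|^2\le5c\beta\eta=10b\beta^2t^2\eta .
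\]
Differentiating $\E\varphi(V_j^s)$ for test functions $\varphi$ shows that the law of $V_j^s$ solves the equation in (W), with velocity $\E[\dot V_j^s\mid V_j^s]$. So we can draw $V_j'$ from $V_j^1$, conditionally independently over $j$, such that $V_j'\sim\nu_j^b$ and
\begin{equation}\label{eq:W}
\sum_j\E\|V_j'-V_j^1\|^2\le10b\beta^2t^2\eta .
\end{equation}

\emph{Repairing the marginals.} The law $\nu_j^b$ is $\nu_j^a$ followed by additive $\cN(0,tI_n)$ noise. Let $p_{j,v}$ be the corresponding posterior given the observation $v$. Draw $U_j\sim p_{j,V_j'}$, independently over $j$. Then $U$ couples the laws $\nu_j^a$.

For the prior $\cN(0,aI_n)$ the posterior would be $q_v=\cN(\frac abv,\frac{at}bI_n)$. Applied to every row, this kernel maps $\gamma_{K[b]}$ to $\gamma_{K[a]}$. Data processing, the chain rule and convexity therefore give
\begin{equation}\label{eq:rep}
\Phi(K[a])\le\eta+\sum_j\E\,D\big(p_{j,V_j'}\,\|\,q_{V_j^1}\big).
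\end{equation}
The chain rule also gives $\sum_j\E\,D(p_{j,V_j'}\|q_{V_j'})=d(a)-d(b)$. Expanding the Gaussian density, and bounding the cross term by (T), shows that
\[
\sqrt{D(p_{j,v}\|q_{\tilde v})}\le\sqrt{D(p_{j,v}\|q_v)}+\sqrt{\frac a{2bt}}\,\|v-\tilde v\|.
\]
By Minkowski's inequality and \eqref{eq:W}, the sum in \eqref{eq:rep} is at most $(\sqrt{d(a)-d(b)}+\sqrt{5a\beta^2t\eta})^2$. Let $\eta$ decrease to $\Phi(bK)$.
\end{proof}

Assume (c). By Lemma~\ref{lem:K} and \eqref{eq:spec},
\[
\Lambda\preceq\frac{I}{65\beta^6}\preceq\frac{K^{-1}}{65\beta^5}\preceq\frac t{1+t}K^{-1}.
\]
Thus $K+\Sigma\preceq aK$, and \eqref{eq:mono} gives
\begin{equation}\label{eq:order}
\Phi(bK)\le\Phi(aK)\le\Phi(K+\Sigma).
\end{equation}

If $d(a)\ge2\beta^2d(b)$, then Lemmas~\ref{lem:back} and~\ref{lem:BL} give
\[
\Delta\le\Phi(K[b])\le2\beta\,d(b)\le d(a)/\beta\le\Phi(aK).
\]

Otherwise $d(a)<2\beta^2d(b)$. Lemma~\ref{lem:BL} gives $\Phi(bK)\le\beta d(b)$. Since $a\le65/64$, it follows that $\omega^2\le d(b)/(12\beta^2)$. By Lemmas~\ref{lem:back} and~\ref{lem:repair},
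\[
\Delta\le\Phi(K[a])-d(a)\le\Phi(bK)-d(b)+2\omega\sqrt{d(a)}+\omega^2
\le\Phi(bK)-\Big(1-\frac2{\sqrt6}-\frac1{12}\Big)d(b)\le\Phi(bK).
\]
In both cases \eqref{eq:order} yields \eqref{eq:goal}. Theorem~\ref{thm:conv} is proved. \qed

\end{document}
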